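# Sharp Transferability of Rewards in Regularized Inverse Reinforcement Learning, With and Without Principal Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward learned by inverse reinforcement learning (IRL) is transferable if optimizing it under a new transition law gives a good policy for the true reward. Schlaginhaufen and Kamgarpour (2024) bound the error of transfer to arbitrary laws through the second principal angle between two experts' laws, and ask whether their bound is tight. We prove a smaller bound for Shannon and Tsallis entropy that holds for any number of experts. For two actions, it is optimal up to an absolute constant, jointly in the horizon, the temperature, the state coverage, and the angle. We then show that, for Shannon entropy, the angle condition, the coverage condition, and the exponential dependence on the horizon all disappear when the experts coarsely cover a convex family of targets. For all mixtures of $m+1$ laws on an arbitrary state space, $O((\sqrt H\log(1/\varepsilon))^m)$ experts suffice, where $H$ is the effective horizon and both $m$ and the ratio of returns to temperature are fixed. We prove that this many experts are also necessary.

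## 1 Introduction

IRL explains demonstrations by a reward, largely in the hope of optimizing that reward again after the dynamics change. However, even a regularized expert reveals its reward only up to potential shaping (Ng et al., 1999; Cao et al., 2021). A shaping term that is harmless in one environment can alter the optimal policy in another.

Experts acting in several environments remove this ambiguity under a rank condition (Cao et al., 2021; Rolland et al., 2022). With finite data, the experts are only approximately optimal for the learned reward, so a quantitative condition is needed. Schlaginhaufen and Kamgarpour (2024), hereafter SK24, give one in terms of principal angles. They leave open its tightness, a better treatment of more than two experts, and continuous state spaces. We therefore ask: *By how much can transfer amplify the error of IRL, and when can this amplification be controlled without identifying the reward?*

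**Contributions**

- We strengthen the main theorem of SK24. Our bound uses all experts jointly and needs state coverage only by the experts. For Shannon entropy, it is smaller by a factor exponential in the horizon (Theorem 3.8).
- We prove a guarantee for convex families of laws that involves no principal angle, no coverage, and no dependence on the numbers of states and actions (Theorem 3.10).
- We prove lower bounds for both results. With two actions, the first is sharp up to an absolute constant (Theorem 3.12). The number of experts in the second is sharp in the horizon and the accuracy, and sharp up to logarithms in the temperature (Theorem 3.13).

## 2 Background

**Notation** The state and action spaces $\mathcal S,\mathcal A$ have finite sizes $S,A\ge2$ unless stated otherwise. We write $\mathbf 1$ for the subspace of constant rewards and $\|[d]_{\mathcal V}\|_2$ for the Euclidean distance from $d$ to a subspace $\mathcal V$. The letters $c,C$ denote positive absolute constants, and $c_m$ a positive constant depending only on $m$.

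**Regularized MDPs** Fix an initial distribution $\nu_0$, a discount $\gamma\in(0,1)$, a temperature $\tau>0$, and the reward class $\mathcal R=\{r:\|r\|_\infty\le R\}$ with $R>0$. Set
$$H=\frac1{1-\gamma},\qquad B=\frac{2RH}{\tau}.$$
We consider two regularizers, each with two associated constants.

| | $h(p)$ | $c_h$ | $\kappa$ |
|---|---|---|---|
| Shannon | $\tau\sum_a p_a\log p_a$ | $1$ | $Ae^B$ |
| Tsallis | $-2\tau(\sum_a\sqrt{p_a}-1)$ | $2$ | $(\sqrt A+B)^3$ |

Under a transition law $P$, a policy has a normalized discounted occupancy measure $\mu$, whose state marginal satisfies $\nu=(1-\gamma)\nu_0+\gamma P^\top\mu$. Its value is $J(r,\mu)=\langle r,\mu\rangle-\sum_s\nu(s)h(\pi_s)$. The Bellman equations
$$Q=r+\gamma PV,\qquad V(s)=\max_{p\in\Delta_{\mathcal A}}\langle p,Q_s\rangle-h(p)$$
have a unique bounded solution. Their maximizers form an optimal policy, with value $J_P^*(r)=(1-\gamma)\langle\nu_0,V\rangle$ (Geist et al., 2019). We denote its occupancy measure by $\mathsf{RL}_P(r)$ and set $\mathsf{SubOpt}_P(r,\mu)=J_P^*(r)-J(r,\mu)$.

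**Reward equivalence** Let $(Ev)(s,a)=v(s)$. Adding an element of the shaping subspace $\mathcal U_P=\operatorname{im}(E-\gamma P)\supseteq\mathbf 1$ to the reward does not change the optimal policy. Differences of occupancy measures under $P$ are orthogonal to $\mathcal U_P$.

## 3 Transferability

### 3.1 Problem formulation

There are $K$ experts $\mu_k^{\mathsf E}=\mathsf{RL}_{P^k}(r^{\mathsf E})$ with a common unknown reward $r^{\mathsf E}\in\mathcal R$. An IRL algorithm returns $\hat r\in\mathcal R$ with
$$\mathsf{SubOpt}_{P^k}(\hat r,\mu_k^{\mathsf E})\le\hat\varepsilon,\qquad k=0,\dots,K-1.\tag{1}$$

**Definition 3.1** (SK24). The reward $\hat r$ is $\varepsilon$-transferable to a set of laws $\mathcal P$ if
$$\mathsf{Err}_{\mathcal P}(\hat r):=\sup_{P\in\mathcal P}\mathsf{SubOpt}_P(r^{\mathsf E},\mathsf{RL}_P(\hat r))\le\varepsilon.$$
We write $\mathsf{Err}_{\rm all}$ when $\mathcal P$ contains every law.

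### 3.2 Related work

The main result of SK24, their Theorem 3.10, states that for $K=2$,
$$\mathsf{Err}_{\rm all}(\hat r)\le\frac{\hat\varepsilon}{\eta\,\sigma_{\mathcal R}\sin^2(\theta_2/2)}.\tag{2}$$
Here $\theta_2$ is the second principal angle between $\mathcal U_{P^0}$ and $\mathcal U_{P^1}$, and $\eta,\sigma_{\mathcal R}$ are primal and dual strong convexity constants. Every policy is assumed to give every state occupancy at least $\nu_{\min}$. Their local theorem treats a target near a single expert, with an error quadratic in the largest principal angle.

Rolland et al. (2022) give rank conditions for exact identification from many experts, and for exact generalization without identification. The closest later work is by Villin et al. (2026), who select environments actively for finite-horizon problems with linear rewards. Their rates depend on the identifiable dimension, and hold after a warm-up governed by the smallest nonzero eigenvalue of an information matrix. Targets outside their finite set of environments incur a bias from unidentified directions. Schlaginhaufen and Kamgarpour (2026) prove fast rates in one environment. Hao et al. (2026) and Tran et al. (2026) study transfer to a given target.

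**Limitations** It is not known which factors in (2) are necessary. Moreover, angles between pairs of experts can miss the available information entirely.

**Example 3.2.** Let $\mathcal S=\{0,1,2\}$ and $\mathcal A=\{0,1\}$. Under $P^k$, for $k=0,1,2$, action $0$ leads to state $0$ and action $1$ leads to state $k$. Then $d\in\mathcal U_{P^k}$ if and only if
$$d(s,1)-d(s,0)=\gamma\big(d(0,0)-d(k,0)\big)\quad\text{for all }s.$$
Any two of these subspaces meet in dimension two, so (2) is vacuous for every pair. Yet all three meet only in $\mathbf 1$.

In continuous spaces, no finite number of experts may suffice for stable identification. Suppose $L^2(\mathcal S)$ is infinite-dimensional and each $P^k$ is compact, as it is when it has a bounded density with respect to the reference probability measure. For orthonormal mean-zero functions $v_n$, the unit vector $Ev_n\perp\mathbf 1$ is within $\gamma\|P^kv_n\|\to0$ of every $\mathcal U_{P^k}$.

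### 3.3 Theoretical insights

Our upper bounds rest on three lemmas, proved in Appendix A.

**Reward approximation** The first sharpens both sides of SK24's Lemma 3.6. Its upper bound uses a relative entropy inequality from Moulin and Neu (2023, Lemma A.1) and needs no exploration.

**Lemma 3.3.** Let $r,r'\in\mathcal R$, and let $\nu$ be the state marginal of $\mathsf{RL}_P(r)$. For either regularizer,
$$\frac{\min_s\nu(s)}{2c_h\tau\kappa}\|[r'-r]_{\mathcal U_P}\|_2^2\le\mathsf{SubOpt}_P(r',\mathsf{RL}_P(r))\le\frac{c_hH}{4\tau}\|[r'-r]_{\mathcal U_P}\|_2^2.$$

**Exchanging the rewards** The two rewards play opposite roles in (1) and Definition 3.1. Exchanging them costs only a factor linear in $B$. The next two lemmas concern Shannon entropy. They allow any measurable state space, with measurable rewards and Markov kernels as laws.

**Lemma 3.4.** For every $P$ and all $r,r'\in\mathcal R$,
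$$\mathsf{SubOpt}_P(r,\mathsf{RL}_P(r'))\le(1+15B)\,\mathsf{SubOpt}_P(r',\mathsf{RL}_P(r)).$$

The proof uses pseudo-self-concordance (Bach, 2010), which Schlaginhaufen and Kamgarpour (2026) established for finite-horizon IRL by bounding sums of advantages along trajectories. These sums can be unbounded in the discounted setting. We use a total variance argument in the style of Azar et al. (2013) instead.

**Analytic dependence on the dynamics** For laws $L_0,\dots,L_m$, write $P_w=\sum_jw_jL_j$. Set
$$\chi=\frac1{100\sqrt H(1+B)},\qquad C_0=\frac{6\tau(1+B)}H.$$

**Lemma 3.5.** The function $w\mapsto\mathsf{SubOpt}_{P_w}(\hat r,\mathsf{RL}_{P_w}(r^{\mathsf E}))$ extends holomorphically from the probability simplex to
$$\Omega=\Big\{z\in\mathbb C^{m+1}:\ \sum_jz_j=1,\ \|z\|_1^2<1+\chi^2\Big\},$$
and the extension has modulus at most $C_0$.

The proof adapts the small-data fixed-point method for quadratic backward stochastic differential equations (Tevzadze, 2008; Kramkov and Pulido, 2016) to complex perturbations of the transition law.

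### 3.4 Sufficient conditions for transferability

We measure the joint diversity of the experts by a version of the Friedrichs angle of several subspaces (Badea et al., 2012).

**Definition 3.6.** The spectral gap of $P^0,\dots,P^{K-1}$ is
$$\lambda=\min_{d\perp\mathbf 1,\ \|d\|_2=1}\ \frac1K\sum_k\|[d]_{\mathcal U_{P^k}}\|_2^2.$$

The gap is positive exactly when $\bigcap_k\mathcal U_{P^k}=\mathbf 1$, as in Example 3.2.

**Proposition 3.7.** If $K=2$, then $\lambda=\sin^2(\theta_2/2)$.

*Proof.* Let the columns of $W_k$ be an orthonormal basis of $\mathcal U_{P^k}\cap\mathbf 1^\perp$. Then $\lambda=1-\frac12\|[W_0,W_1]\|^2$. The largest eigenvalue of the Gram matrix of $[W_0,W_1]$ is $1+\|W_0^\top W_1\|=1+\cos\theta_2$. ∎

**Theorem 3.8.** Suppose that $\lambda>0$, that each expert gives every state occupancy at least $\nu_{\min}>0$, and that (1) holds on average over $k$. For either regularizer,
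$$\mathsf{Err}_{\rm all}(\hat r)\le\frac{c_h^2H\kappa}{2\nu_{\min}\lambda}\,\hat\varepsilon.$$

*Proof.* Let $d=\hat r-r^{\mathsf E}$. Averaging the lower bound of Lemma 3.3 over the experts gives $\lambda\|[d]_{\mathbf 1}\|_2^2\le2c_h\tau\kappa\hat\varepsilon/\nu_{\min}$. For any target $P$, apply the upper bound together with $\|[d]_{\mathcal U_P}\|_2\le\|[d]_{\mathbf 1}\|_2$. ∎

For $K=2$, the coefficients of $\hat\varepsilon/\sin^2(\theta_2/2)$ compare as follows. Here $D$ is the Euclidean diameter of the reward class, which SK24 assume exceeds $\tau$.

| | SK24, Corollary 3.13 | Theorem 3.8 |
|---|---|---|
| Shannon | $\dfrac{2H^2DSA^{2+H}e^B}{\tau\nu_{\min}^2}$ | $\dfrac{HAe^B}{2\nu_{\min}}$ |
| Tsallis | $\dfrac{4\sqrt2H^2DSA^2(3H\sqrt A+B)^3}{\tau\nu_{\min}^2}$ | $\dfrac{2H(\sqrt A+B)^3}{\nu_{\min}}$ |

For the other regularizers covered by SK24, the same proof with their Lemma 3.6 extends (2) to any $K$, with $\lambda$ in place of $\sin^2(\theta_2/2)$.

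**Transferability without identifiability** Section 3.5 shows that $\kappa$, $1/\nu_{\min}$, and $1/\lambda$ are unavoidable under the hypotheses of Theorem 3.8. All three disappear if the experts are spread over the target family in the following sense.

**Definition 3.9.** Let $\mathcal P$ be a convex set of laws. The mixture angle between $P,P'\in\mathcal P$ is
$$\alpha_{\mathcal P}(P,P')=\inf\ \arccos\sum_j\sqrt{w_jw_j'}.$$
The infimum runs over all finite mixtures $P=\sum_jw_jL_j$ and $P'=\sum_jw_j'L_j$ with $L_j\in\mathcal P$.

**Theorem 3.10.** Consider Shannon entropy on any measurable state space. Let $\mathcal P$ be convex and contain the experts' laws. Suppose that every $P\in\mathcal P$ is within mixture angle $\alpha>0$ of some $P^k$. Then (1) implies
$$\mathsf{Err}_{\mathcal P}(\hat r)\le(1+15B)\max\left\{2\hat\varepsilon,\ C_0\exp\left(-\frac1{1700\,\alpha\sqrt H(1+B)}\right)\right\}.$$

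*Sketch of proof.* Let $F(P)=\mathsf{SubOpt}_P(\hat r,\mathsf{RL}_P(r^{\mathsf E}))$ and $F^*=\sup_{\mathcal P}F$. Unless $F^*$ is exponentially small, Lemma 3.5 bounds the Lipschitz constant of $F$ in the mixture angle by $F^*/(2\alpha)$. Then $F^*\le\hat\varepsilon+F^*/2$, and Lemma 3.4 concludes. The absorption step follows the classical argument for bounding polynomials by their values on a mesh (Ehlich and Zeller, 1964; Dubiner, 1995). Appendix B gives the full proof. ∎

The bias is exponentially small in $1/\alpha$, whereas the local theorem of SK24 has a bias quadratic in the angle to the expert. Applied to a mesh of an $m$-dimensional family, that theorem calls for order $\varepsilon^{-m/2}$ experts. Here polylogarithmically many suffice.

**Corollary 3.11.** Let $\mathcal P=\operatorname{conv}\{L_0,\dots,L_m\}$ and $0<\hat\varepsilon\le C_0/6$. There are
$$K=O_m\Big(\big(\sqrt H(1+B)\log(C_0/\hat\varepsilon)\big)^m\Big)$$
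mixture weights, independent of the laws $L_j$, such that (1) at these mixtures implies $\mathsf{Err}_{\mathcal P}(\hat r)\le(2+30B)\hat\varepsilon$.

*Proof.* Choose $\alpha$ so that the two terms of the maximum are equal. The vectors $\sqrt w$ form an orthant of the $m$-dimensional unit sphere, which has a geodesic $\alpha$-net of size $O_m(\alpha^{-m})$. ∎

For example, varying the wind strength in the gridworld of SK24 gives a family with $m=1$. The required number of experts does not grow with the grid.

### 3.5 Necessary conditions for transferability

Throughout this subsection, $\gamma\ge1/2$. The proofs are in Appendices C and D.

**Theorem 3.12.** For either regularizer, the following hold.

a) Take any expert laws with $\lambda>0$, and suppose $\min_s\nu_0(s)\ge H\nu_{\min}>0$. For all sufficiently small $\hat\varepsilon$, there are $r^{\mathsf E},\hat r\in\mathcal R$ satisfying (1) on average with
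$$\mathsf{Err}_{\rm all}(\hat r)\ge\frac{c\,\nu_{\min}}{HA^{3/2}\lambda}\,\hat\varepsilon.$$

b) For all $R,\tau>0$, $0<\nu_{\min}\le1/(4H)$, and $0<\lambda_0\le c$, there is an instance with $S=4$, $A=K=2$, $\lambda\ge\lambda_0$, and $\min_s\nu_0(s)\ge H\nu_{\min}$ with the following property. For all sufficiently small $\hat\varepsilon$, some $\hat r\in\mathcal R$ satisfies (1) and
$$\mathsf{Err}_{\rm all}(\hat r)\ge\frac{c\,H\kappa}{\nu_{\min}\lambda_0}\,\hat\varepsilon.$$

The condition on $\nu_0$ ensures the exploration assumption of SK24 under every law. Part a) shows that $1/\lambda$ is necessary for every collection of environments. Part b) shows that the entire product in Theorem 3.8 is attained. In particular, the exponential separation between Shannon and Tsallis entropy suggested by the upper bounds of SK24 is real.

**Theorem 3.13.** Consider Shannon entropy and $m\ge1$. In each case below, there is a finite MDP with a family $\mathcal P=\operatorname{conv}\{L_0,\dots,L_m\}$, fixed before the experts' laws are chosen, that has the stated property.

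a) Let $n\ge1$ be an integer. For any $K\le\frac12\binom{n+m}m$ laws in $\mathcal P$, there are $r^{\mathsf E},\hat r\in\mathcal R$ satisfying (1) with $\hat\varepsilon=0$ and
$$\mathsf{Err}_{\mathcal P}(\hat r)\ge\frac\tau{2H}\tanh^2\Big(\frac B{64}e^{-5n/\sqrt H}\Big).$$

b) Let $B\ge4$. For any $K$ laws in $\mathcal P$, there are $r^{\mathsf E},\hat r\in\mathcal R$ with $\mathsf{Err}_{\mathcal P}(\hat r)\ge c_m\tau/H$ that satisfy (1) with
$$\hat\varepsilon=\frac\tau H\exp\Big(-c_mB\min\{1,\sqrt HK^{-1/m}\}\Big).$$

Fix $m$ and $B$, and let $\varepsilon/R$ be small. By Corollary 3.11 and part a), the worst-case number of experts needed for (1) to guarantee $\varepsilon$-transferability is
$$\Theta\Big(\big(\sqrt H\log(R/\varepsilon)\big)^m\Big).$$
For large $B$, let $\hat\varepsilon$ be a small multiple of $\tau/(HB)$. Corollary 3.11 then uses $O_m((\sqrt HB\log B)^m)$ experts. By part b), its conclusion requires $\Omega_m((\sqrt HB/\log B)^m)$.

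## 4 Algorithm

Our guarantees apply to any algorithm that achieves (1). For instance, suppose $\|r^{\mathsf E}\|_1\le1$ and a PAC oracle for the forward problem is available. By SK24's Theorem 4.1, their projected gradient method achieves (1) with probability $1-\delta$ from $O(K\log(SA/\delta)/\hat\varepsilon^2)$ trajectories per expert, and returns $\|\hat r\|_1\le1$.

Theorem 3.8 therefore reduces their demonstration bound for universal transfer by the square of the ratio between the table entries above. With the experts of Corollary 3.11 and $R=1$, transfer to all mixtures takes $O(K(1+B)^2\log(SA/\delta)/\varepsilon^2)$ trajectories per expert.

## 5 Conclusion

**Summary** We sharpened the principal-angle bound, extended it to any number of experts, and determined its worst-case constant for two actions. We also showed that a reward can transfer to a continuum of environments without being identified, and determined how many experts this takes.

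**Limitations and future work** We do not claim optimal dependence on $A$ in Theorem 3.8, or optimal numbers of demonstrations. Theorem 3.10 is proved only for Shannon entropy, and its numerical constants are not optimized. A logarithmic gap in $B$ remains between Corollary 3.11 and Theorem 3.13.

# Appendix

## A Technical lemmas

### A.1 Proof of Lemma 3.3

Let $Q,V,\pi,\mu,\nu$ be optimal for $r$, and use primes for $r'$. Substituting $r'=Q'-\gamma PV'$ into $J(r',\mu)$ and using the flow equation gives
$$\mathsf{SubOpt}(r',\mu)=\sum_s\nu(s)\big[V'(s)-\langle\pi_s,Q_s'\rangle+h(\pi_s)\big]=\sum_s\nu(s)D_h(\pi_s,\pi_s'),\tag{3}$$
where $D_h$ is the Bregman divergence. This identity is known (Mei et al., 2020; SK24).

*Lower bound.* The oscillation of $V$ is at most that of $Q$. Hence $\operatorname{osc}Q\le2R+\gamma\operatorname{osc}Q$, so $\operatorname{osc}Q\le\tau B$, and likewise for $Q'$. The function
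$$\zeta=(Q'-EV')-(Q-EV)$$
differs from $r'-r$ by an element of $\mathcal U_P$. By (3), it suffices to prove $\|\zeta_s\|_2^2\le2c_h\tau\kappa D_h(\pi_s,\pi_s')$ at each state. We drop $s$ from the notation.

For Shannon entropy, $\pi_a,\pi_a'\ge1/\kappa$ and $\zeta_a=\tau x_a$ with $x_a=\log(\pi_a'/\pi_a)$. Taylor's theorem gives
$$D_h=\tau\sum_a\pi_a(e^{x_a}-1-x_a)\ge\frac\tau2\sum_a\min\{\pi_a,\pi_a'\}x_a^2\ge\frac{\|\zeta\|_2^2}{2\tau\kappa}.$$

For Tsallis entropy, the optimality conditions give $Q_a-V=-\tau(\pi_a^{-1/2}+\sum_b\sqrt{\pi_b}-2)$. Comparing with the most likely action shows $\pi_a^{-1/2}\le\sqrt A+B$, and the same holds for $\pi'$. With $u_a=\sqrt{\pi_a'}-\sqrt{\pi_a}$, we have
$$\frac{\zeta_a}\tau=\frac{u_a}{\sqrt{\pi_a\pi_a'}}-\sum_bu_b,\qquad D_h=\tau\sum_a\frac{u_a^2}{\sqrt{\pi_a'}}.$$
Since $\pi_a\sqrt{\pi_a'}\ge1/\kappa$, we get $\sum_au_a^2/(\pi_a\pi_a')\le\kappa D_h/\tau$. By Cauchy–Schwarz, $A(\sum_bu_b)^2\le A^{3/2}D_h/\tau\le\kappa D_h/\tau$. The triangle inequality yields $\|\zeta\|_2^2\le4\tau\kappa D_h$.

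*Upper bound.* The flow equation, convexity, and data processing give $\mathrm{KL}(\nu'\|\nu)\le\gamma\,\mathrm{KL}(\mu'\|\mu)$. By the chain rule,
$$\mathrm{KL}(\mu'\|\mu)\le H\sum_s\nu'(s)\mathrm{KL}(\pi_s'\|\pi_s).$$
Comparing Hessians shows $D_h\ge(\tau/c_h)\mathrm{KL}$. With $x=\|\mu'-\mu\|_1$, identity (3) and Pinsker's inequality therefore give $\mathsf{SubOpt}(r,\mu')\ge\tau x^2/(2c_hH)$.

The vector $\mu'-\mu$ is orthogonal to $\mathcal U_P$. Its entries sum to zero, so its Euclidean norm is at most $x/\sqrt2$. Thus
$$\mathsf{SubOpt}(r',\mu)=\langle r'-r,\mu'-\mu\rangle-\mathsf{SubOpt}(r,\mu')\le\|[r'-r]_{\mathcal U_P}\|_2\frac x{\sqrt2}-\frac{\tau x^2}{2c_hH}.$$
Maximizing over $x$ proves the claim. ∎

### A.2 A total variance inequality

In the rest of Appendix A, the regularizer is Shannon entropy. Dividing rewards and values by $\tau$, we assume $\tau=1$, so $R=B/(2H)$. We also add $\log A$ to $h$, which changes no suboptimality. Then $V=\log(A^{-1}\sum_ae^{Q})$ and $\pi=e^{Q-V}/A$.

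We regard functions of states also as functions of state-action pairs, and write $\mu(f)$ for integrals. For a law $P$ and a policy $\pi$, define
$$(\pi f)(s)=\sum_a\pi(a|s)f(s,a),\qquad M=P\pi,\qquad G=\sum_{i\ge0}\gamma^iM^i,\qquad\|u\|_G=\big\|G|u|\big\|_\infty.$$
Then $\mu(u)=(1-\gamma)\nu_0(\pi Gu)$ and $\|u\|_\infty\le\|u\|_G\le H\|u\|_\infty$. For a Markov kernel $N$ and a complex function $f$, let $\operatorname{Var}_Nf=N|f|^2-|Nf|^2$. Note that
$$\operatorname{Var}_Mf=P\operatorname{Var}_\pi f+\operatorname{Var}_P(\pi f).\tag{4}$$

**Proposition A.1.** If $u$ is a bounded complex function and $f=Gu$, then
$$|f|^2+G(\gamma\operatorname{Var}_Mf)\le2\|f\|_\infty G|u|.$$
In particular, $\|\gamma\operatorname{Var}_Mf\|_G\le2\|u\|_G^2$.

*Proof.* Since $\gamma Mf=f-u$, we have $\gamma|Mf|^2\ge|f-u|^2\ge|f|^2-2|f||u|$. Hence $\gamma\operatorname{Var}_Mf\le2|f||u|-(I-\gamma M)|f|^2$. Apply the positive operator $G$. ∎

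### A.3 Proof of Lemma 3.4

Let $d=r'-r$ and $g(t)=J_P^*(r+td)$. The derivative of the Bellman operator has norm $\gamma<1$. By the implicit function theorem, $Q$ and $V$ are therefore smooth in $t$. Dots denote derivatives in $t$, and $\pi,\mu,\nu,G$ refer to the reward $r+td$.

Put $\xi=\dot Q-\pi\dot Q$, so that $\pi\xi=0$ and $\frac d{dt}\log\pi=\xi$. Differentiating the Bellman equations gives
$$\dot V=\pi\dot Q,\qquad\ddot V=\pi(\ddot Q+\xi^2),\qquad\dddot V=\pi(\dddot Q+\xi^3+3\xi\ddot Q),$$
together with $\dot Q=d+\gamma P\dot V$, $\ddot Q=\gamma P\ddot V$, and $\dddot Q=\gamma P\dddot V$. Thus $\dot Q=Gd$ and $f:=\ddot Q+\xi^2=G(\xi^2)$, and
$$g'=\mu(d),\qquad g''=\mu(\xi^2),\qquad g'''=\mu(3\xi f-2\xi^3).$$

Since $\|d\|_G\le B$, we have $\|\xi\|_\infty\le2B$. Moreover, $f=\xi^2+G(\gamma P\operatorname{Var}_\pi\dot Q)$, so (4) and Proposition A.1 give $\|f\|_\infty\le6B^2$. The flow equation and a second use of the proposition give
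$$\nu(\operatorname{Var}_\pi f)\le(1-\gamma)\nu_0\Big(\pi\big[f^2+G(\gamma\operatorname{Var}_Mf)\big]\Big)\le12B^2g''.$$
As $\pi\xi=0$, Cauchy–Schwarz yields $|\mu(\xi f)|\le\sqrt{12}\,Bg''$. Therefore $|g'''|\le(3\sqrt{12}+4)Bg''\le15Bg''$.

By Taylor's formula, $\mathsf{SubOpt}(r',\mathsf{RL}(r))=\int_0^1(1-t)g''dt$ and $\mathsf{SubOpt}(r,\mathsf{RL}(r'))=\int_0^1tg''dt$. Integration by parts bounds their difference:
$$\int_0^1(2t-1)g''dt=\int_0^1t(1-t)g'''dt\le15B\int_0^1(1-t)g''dt.\qquad∎$$

### A.4 Proof of Lemma 3.5

We use the theorem of Earle and Hamilton (1970). If a holomorphic map sends an open ball of a complex Banach space into a concentric ball of smaller radius, then its iterates converge to its unique fixed point.

Fix a strictly positive probability vector $w$, and define
$$\Omega_w=\Big\{z\in\mathbb C^{m+1}:\sum_jz_j=1,\ \sum_j|z_j|^2/w_j<1+\chi^2\Big\}.$$
Let $d=\hat r-r^{\mathsf E}$ and $r\in\{r^{\mathsf E},\hat r\}$. Let $Q,V,\pi,G$ belong to the reward $r$ and the law $P=P_w$.

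*Step 1: Perturbing the law.* For $z\in\Omega_w$, we have $\sum_j|z_j-w_j|^2/w_j<\chi^2$. For bounded complex $v$, Cauchy–Schwarz gives
$$|(P_z-P)v|=\Big|\sum_j(z_j-w_j)(L_jv-Pv)\Big|\le\chi\sqrt{\operatorname{Var}_Pv}.$$
Since $G$ has total mass $H$, a second application gives
$$\|\gamma(P_z-P)v\|_G\le\chi\sqrt H\,\|\gamma\operatorname{Var}_Pv\|_G^{1/2}.\tag{5}$$

Next, $\|Q\|_\infty,\|V\|_\infty\le B/2$, so $k(s):=h(\pi_s)=(\pi Q-V)(s)$ lies in $[0,B]$. The function $f=Q-k$ satisfies $\pi f=V$, $f=G(r-k)$, and $\|f\|_\infty\le3B/2$. Hence $Gk=Gr-f\le2B$ and $G|r-k|\le5B/2$. By (4) and Proposition A.1,
$$\|\gamma\operatorname{Var}_PV\|_G\le9B^2.\tag{6}$$

*Step 2: A fixed point.* For $\|u\|_G<1/8$, $z\in\Omega_w$, and complex $t$ with $|t|<1/(32B)$, set
$$q=Gu,\qquad\Psi=\log\pi\big(e^{q-\pi q}\big),$$
$$\mathcal T(u)=td+\gamma P\Psi+\gamma(P_z-P)(V+\pi q+\Psi).$$
Here $|q-\pi q|\le1/4$, and $|e^y-1-y|\le\frac23|y|^2$ for $|y|\le1/4$. Therefore
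$$\big|\pi(e^{q-\pi q})-1\big|\le\tfrac23\operatorname{Var}_\pi q\le\tfrac1{96}.$$
So the principal logarithm is defined, $\mathcal T$ is jointly holomorphic in $(u,z,t)$, and $|\Psi|\le\operatorname{Var}_\pi q\le1/64$.

By (4) and Proposition A.1, both $\|\gamma P|\Psi|\|_G$ and $\|\gamma\operatorname{Var}_P(\pi q)\|_G$ are at most $1/32$. So is $\|\gamma\operatorname{Var}_P\Psi\|_G$, because $\operatorname{Var}_P\Psi\le P|\Psi|$. With (5) and (6),
$$\|\mathcal T(u)\|_G\le\frac1{32}+\frac1{32}+\chi\sqrt H\Big(3B+\frac2{\sqrt{32}}\Big)\le\frac3{32}.$$
Thus the iterates of $\mathcal T$ from $0$ converge to a fixed point. At this point, define
$$U=\pi q+\Psi,\qquad\Phi_r(z,t)=(1-\gamma)\nu_0(V+U).$$
The function $\Phi_r$ is a pointwise limit of uniformly bounded holomorphic functions, so it is holomorphic by Montel's theorem. Since $\|U\|_\infty\le9/64$,
$$|\Phi_r-J_P^*(r)|\le\frac1{7H}.\tag{7}$$

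*Step 3: Real parameters.* The fixed-point equation and the definition of $U$ read
$$Q+q=r+td+\gamma P_z(V+U),\qquad e^{V+U}=\frac1A\sum_ae^{Q+q}.$$
If $z$ is a probability vector and $t$ is real, all iterates are real. Uniqueness for the Bellman equations then gives $\Phi_r(z,t)=J_{P_z}^*(r+td)$. By the formula $g'=\mu(d)$ of Appendix A.3, the function
$$F_w(z)=\Phi_{\hat r}(z,0)-\Phi_{r^{\mathsf E}}(z,0)-\partial_t\Phi_{r^{\mathsf E}}(z,0)$$
equals the desired suboptimality at every probability vector in $\Omega_w$. From $|J_P^*(r)|\le B/(2H)$, (7), and Cauchy's estimate in $t$, we obtain
$$|F_w|\le\frac{B+2/7+32B/7}H\le C_0.$$

*Step 4: Gluing.* Since $\inf_w\sum_j|z_j|^2/w_j=\|z\|_1^2$, the sets $\Omega_w$ cover $\Omega$. If the convex set $\Omega_w\cap\Omega_{w'}$ contains $z$, it also contains $(|z_j|/\|z\|_1)_j$, because $\|z\|_1\ge1$. It therefore contains a nonempty relatively open part of the real simplex, on which $F_w=F_{w'}$. By the identity theorem, they agree on the whole intersection. ∎

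## B Proof of Theorem 3.10

Define $F$ and $F^*$ as in the proof sketch, and let $\ell=1/(1700\alpha\sqrt H(1+B))$. By Lemma 3.4, it suffices to show $F^*\le\max\{2\hat\varepsilon,C_0e^{-\ell}\}$. Suppose that $F^*>C_0e^{-\ell}$. Since
$$F(P)\le\langle\hat r-r^{\mathsf E},\mathsf{RL}_P(\hat r)-\mathsf{RL}_P(r^{\mathsf E})\rangle\le4R\le C_0/e,$$
we have $\ell>1$.

Take $L_j\in\mathcal P$ and probability vectors $w\ne w'$. Let $\theta$ be the angle between $u=\sqrt w$ and $\sqrt{w'}$. Write $\sqrt{w'}=u\cos\theta+v\sin\theta$ with a unit vector $v\perp u$. For complex $\phi$, define
$$z_j(\phi)=(u_j\cos\phi+v_j\sin\phi)^2.$$
Then $\sum_jz_j(\phi)=1$ and $\|z(\phi)\|_1=|\cos\phi|^2+|\sin\phi|^2=\cosh(2\operatorname{Im}\phi)$. Since $\sinh(2\chi/3)<\chi$, we have $z(\phi)\in\Omega$ whenever $|\operatorname{Im}\phi|\le\chi/3$.

By Lemma 3.5, $g(\phi)=F(P_{z(\phi)})$ extends holomorphically to this strip with $|g|\le C_0$. For real $\phi$, the law $P_{z(\phi)}$ lies in $\mathcal P$, so $0\le g\le F^*$. Hadamard's three-lines theorem gives
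$$|g(\phi)|\le F^*(C_0/F^*)^{1/\ell}\le eF^*\qquad\text{for }|\operatorname{Im}\phi|\le\frac\chi{3\ell}.$$
By Cauchy's estimate, $|g'|\le3e\ell F^*/\chi\le F^*/(2\alpha)$ on the real line. Integrating from $0$ to $\theta$ and taking the infimum over representations gives
$$|F(P)-F(P')|\le\frac{F^*}{2\alpha}\,\alpha_{\mathcal P}(P,P')\qquad\text{for all }P,P'\in\mathcal P.$$
Comparing each $P$ with its nearest expert yields $F^*\le\hat\varepsilon+F^*/2$. ∎

## C Proof of Theorem 3.12

*Part a).* Let $d$ attain the minimum in Definition 3.6. We first find a law $P$ with $\|[d]_{\mathcal U_P}\|_2\ge1/10$. Write $d=Ef+d'$, where $d'\perp\operatorname{im}E$ and $f$ has mean zero. If $\|d'\|_2\ge1/10$, take the law with uniform next state, whose shaping subspace is $\operatorname{im}E$.

Otherwise, let $\lfloor A/2\rfloor$ actions stay in place and let the others move to a uniform state. For mean-zero $v$, the vector $(E-\gamma P)v$ is orthogonal to $\mathbf 1$, and
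$$\|Ef-(E-\gamma P)v\|_2^2\ge\frac A3\Big(\|f-(1-\gamma)v\|_2^2+\|f-v\|_2^2\Big)\ge\frac{\gamma^2\|Ef\|_2^2}{3(1+(1-\gamma)^2)}\ge\frac{\|Ef\|_2^2}{15}.$$
Adding a constant to $v$ only increases the left side. Hence $\|[d]_{\mathcal U_P}\|_2\ge0.9/\sqrt{15}-0.1\ge1/10$.

Take $r^{\mathsf E}=0$ and $\hat r=td$ with $0<t\le\min\{R,\tau/(2H)\}$. By Lemma 3.3, (1) holds on average with $\hat\varepsilon=c_hH\lambda t^2/(4\tau)$. For these two rewards the lemma also applies with $B=1$, where $\kappa\le8A^{3/2}$. Its lower bound shows that the loss under $P$ is at least $c\nu_{\min}t^2/(\tau A^{3/2})$. Eliminating $t$ proves the claim.

*Part b).* Take states $x,y,g,b$ and actions $\pm$. Set $\nu_0(y)=H\nu_{\min}$ and divide the remaining mass equally, so that each other state has mass at least $1/4$. With $R'=\max\{0,R-\tau/2\}$, let
$$r^{\mathsf E}(g,\pm)=R,\qquad r^{\mathsf E}(b,\pm)=-R,\qquad r^{\mathsf E}(x,\pm)=r^{\mathsf E}(y,\pm)=\pm R'.$$
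Under $P^0$, the states $g,b$ are absorbing. From $x$ and $y$, action $+$ leads to $g$ and action $-$ leads to $b$. Let $u$ be the uniform distribution and $e_s$ the point mass at $s$. For $\vartheta\in(0,1]$, define
$$P^1_{g,\pm}=u\pm\tfrac14(e_g-e_x),\quad P^1_{b,\pm}=u\pm\tfrac14(e_g-e_b),\quad P^1_{x,\pm}=u,\quad P^1_{y,\pm}=u\pm\tfrac\vartheta4(e_g-e_y).$$

*The gap.* Write $d(s,\pm)=f_s\pm\delta_s$. The linear forms $\delta_g$, $\delta_b$, and $\delta_x-\delta_y$ vanish on $\mathcal U_{P^0}$. The subspace $\mathcal U_{P^1}$ is the common kernel of
$$\delta_x,\qquad\delta_g-\tfrac\gamma4(f_x-f_g),\qquad\delta_b-\tfrac\gamma4(f_b-f_g),\qquad\delta_y-\tfrac{\gamma\vartheta}4(f_y-f_g).$$
All seven forms have modulus at most $C\rho$, where $\rho=\max_k\|[d]_{\mathcal U_{P^k}}\|_2$. It follows that each $\delta_s$ is $O(\rho)$, then that $f_x-f_g$ and $f_b-f_g$ are $O(\rho)$, and that $f_y-f_g=O(\rho/\vartheta)$. Thus $\lambda\ge c_0\vartheta^2$ for an absolute $c_0>0$. For $\lambda_0\le c_0$, choose $\vartheta^2=\lambda_0/c_0$.

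*The experts.* Let $d(y,\pm)=1\pm\gamma\vartheta/4$, with $d=0$ elsewhere. Set $\hat r=r^{\mathsf E}+td$, which lies in $\mathcal R$ for small $t>0$. Since $d\in\mathcal U_{P^1}$, expert $1$ is exactly optimal for $\hat r$.

Put $\psi(p)=h(1-p,p)$. The optimal probability $p$ of action $-$ solves $\psi'(p)=Q_--Q_+$. Changing this difference by $\Delta$ therefore produces a Bregman divergence, in either order, of
$$\frac{\Delta^2}{2\psi''(p)}+o(\Delta^2).\tag{8}$$
Under $P^0$, only the policy at $y$ changes, with $|\Delta|=t\gamma\vartheta/2$, and $\nu(y)=\nu_{\min}$. For $r^{\mathsf E}$, we have $Q(y,+)-Q(y,-)=2R'+2\gamma RH\ge\tau\max\{0,B-1\}$. Hence $1/p\ge e^{B-1}$ for Shannon entropy, and $p^{-1/2}\ge\max\{1,B\}$ for Tsallis entropy. In both cases $\psi''(p)\ge\tau\kappa/30$. By (3) and (8), condition (1) holds for small $t$ with
$$\hat\varepsilon=\frac{4\nu_{\min}\vartheta^2t^2}{\tau\kappa}.$$

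*The target.* Make $x,y,b$ absorbing, and let the two actions at $g$ lead to $x$ and $y$, respectively. By symmetry, the optimal policy for $r^{\mathsf E}$ is uniform at $g$. Passing to $\hat r$ leaves $V(x)$ unchanged and raises $V(y)$ by between $3Ht/4$ and $5Ht/4$. So $|\Delta|\ge3Ht/8$ at $g$. Since $\nu(g)\ge1/(4H)$ and $\psi''(1/2)\le4\tau$, (3) and (8) give, for small $t$,
$$\mathsf{Err}_{\rm all}(\hat r)\ge\frac{Ht^2}{250\tau}=\frac{c_0H\kappa}{1000\,\nu_{\min}\lambda_0}\,\hat\varepsilon.\qquad∎$$

## D Proof of Theorem 3.13

Both parts use a counting chain of length $T$. Its states are the nonnegative integer vectors in $\mathbb Z^{m+1}$ with sum at most $T$. Under $L_j$, every action increments coordinate $j$, until the sum reaches $T$ and the state becomes absorbing. Started at $0$ under $P_w$, the chain ends at $Y\sim\operatorname{Mult}(T,w)$.

The agent starts at a separate state $o$ and never returns, so $\nu(o)=1/H$. Rewards depend only on the state and vanish outside absorbing states. Optimal policies are thus uniform away from $o$. Suppose an action at $o$ enters a chain with terminal reward $Rf(Y/T)$. Relative to an action leading to an absorbing state with zero reward, its logit $Q/\tau$ is
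$$\gamma^{T+1}\frac B2(\mathsf B f)(w),\qquad\text{where }(\mathsf Bf)(w)=\mathbb E_wf(Y/T).\tag{9}$$

*Part a).* We need a polynomial that vanishes at the experts' weights, has bounded Bernstein coefficients, and is not uniformly tiny. A related one-dimensional coefficient estimate appears in Vinayak et al. (2019). We use a volume argument based on the following inequalities (Rogers and Shephard, 1958). For an origin-symmetric convex body $\mathcal C\subset\mathbb R^N$ and a subspace $W$ of codimension $K$,
$$\operatorname{vol}\mathcal C\le\operatorname{vol}(\mathcal C\cap W)\operatorname{vol}(\Pi_{W^\perp}\mathcal C)\le\binom NK\operatorname{vol}\mathcal C.$$

Let $T=\lceil2n\sqrt H\rceil$. The real polynomials of degree at most $n$ on the simplex form a space of dimension $N=\binom{n+m}m\ge2K$. Give it any Euclidean structure, and let $\mathcal B$ be the unit ball of the supremum norm.

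By the formula for multinomial factorial moments, $\mathsf B$ maps this space to itself and is triangular in the monomials of $w_1,\dots,w_m$. Its diagonal entry in degree $l\le n$ is
$$\prod_{i<l}(1-i/T)\ge e^{-n^2/T}=:\rho.$$
Hence $\mathcal C=\mathsf B\mathcal B$ has volume at least $\rho^N\operatorname{vol}\mathcal B$. Since $\mathsf B$ averages, $\mathcal C\subseteq\mathcal B$.

Choose a subspace $W$ of codimension $K$ whose elements vanish at all expert weights. Let $b=\max\{\|p\|_\infty:p\in\mathcal C\cap W\}\le1$. Then
$$\rho^N\operatorname{vol}\mathcal B\le\operatorname{vol}\mathcal C\le b^{N-K}\operatorname{vol}(\mathcal B\cap W)\operatorname{vol}(\Pi_{W^\perp}\mathcal B)\le b^{N/2}2^N\operatorname{vol}\mathcal B.$$
So there is $f\in\mathcal B$ such that $\mathsf Bf$ vanishes at all expert weights and $\|\mathsf Bf\|_\infty\ge\rho^2/4\ge\frac14e^{-n/\sqrt H}$.

Give $o$ two actions, one entering the chain and one leading to an absorbing state with zero reward. Let $r^{\mathsf E}=0$, and let $\hat r$ have terminal reward $Rf(Y/T)$. By (9), both rewards induce the uniform policy under every expert law, so $\hat\varepsilon=0$.

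Since $\gamma\ge\max\{1/2,e^{-2/H}\}$, we have $\gamma^{T+1}\ge\frac14e^{-4n/\sqrt H}$. At some mixture, the logit $x$ of $\hat r$ therefore satisfies $|x|\ge\frac B{32}e^{-5n/\sqrt H}$. By (3) and Pinsker's inequality, the loss there is at least $\frac\tau{2H}\tanh^2(x/2)$.

*Part b).* Let $T=\lceil H\rceil$. Give $o$ actions $0,\dots,m$, each entering its own copy of the chain, and an action $\star$ leading to an absorbing state.

By comparing volumes, some point $w^*$ of the simplex is at $\ell_1$-distance at least $c_mK^{-1/m}$ from every expert weight $w^k$. After decreasing $c_m$, each $k$ has a coordinate $j$ with
$$w_j^k\ge w_j^*+\delta,\qquad\delta=\min\{c_mK^{-1/m},T^{-1/2}\}.$$

We claim that $\operatorname{Bin}(T,x)$ and $\operatorname{Bin}(T,x+\delta)$ have total variation distance at least $\sqrt T\delta/5$ whenever $0\le x\le1-\delta$. Let $\omega=T^{-1/2}$ and consider the characteristic function $(1-x+xe^{i\omega})^T$. Its modulus is at least $\cos^T(\omega/2)\ge7/8$. The derivative of its argument in $x$ is
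$$\frac{T\sin\omega}{|1-x+xe^{i\omega}|^2}\in[0.8\sqrt T,\,1.1\sqrt T].$$
Its values at $x$ and $x+\delta$ thus differ by at least $\frac78\sin(0.8\sqrt T\delta)\ge0.4\sqrt T\delta$, which proves the claim.

The binomial likelihood ratio is monotone, so this distance is attained on a threshold event. For each $j$ with $w_j^*+\delta\le1$, choose $n_j$ so that the nondecreasing function $\psi_j(x)=\Pr(\operatorname{Bin}(T,x)\ge n_j)$ satisfies
$$\psi_j(w_j^*+\delta)-\psi_j(w_j^*)\ge\sqrt T\delta/5.$$
In copy $j$, give $r^{\mathsf E}$ the terminal reward $R\big(\mathbb 1\{Y_j\ge n_j\}-\psi_j(w_j^*)\big)$. Set $r^{\mathsf E}=0$ everywhere else. By (9) and $\gamma^{T+1}\ge1/16$, each expert has an action whose logit exceeds that of $\star$ by at least $\Gamma=B\sqrt T\delta/160$. Thus each expert takes $\star$ with probability $p\le e^{-\Gamma}$.

Obtain $\hat r$ by assigning the reward $-\tau/(\gamma H)$ to the state reached by $\star$. This is admissible because $B\ge4$, and it lowers the logit of $\star$ by exactly one. By (3), each expert has suboptimality
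$$\frac\tau H\big(p+\log(1-p+p/e)\big)\le\frac\tau He^{-\Gamma}.$$
At $w^*$, all $m+2$ logits of $r^{\mathsf E}$ are equal. Lowering one of them by one gives a policy whose KL divergence from uniform is a positive constant depending only on $m$. By (3), the loss under $P_{w^*}$ is at least $c_m\tau/H$. ∎
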